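# Monotonic Search Networks and Their Hubs: Degree, Unindexed Queries, and a Jump Between Dimensions Three and Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angle pruning, as in the Satellite System Graph, gives every point set in $\mathbb R^d$ a monotonic search network whose out-degree depends only on $d$. It does not control in-degree. We study the smallest maximum degree of an undirected monotonic network, for worst-case sets of $n$ points without distance ties in fixed dimension. This degree is $O(1)$ in the plane. In $\mathbb R^3$ it is $\Omega(\log n/\log\log n)$ and $O(n^\varepsilon)$ for every $\varepsilon>0$. In $\mathbb R^4$ it is $\Theta(n^{1/5})$, and the exponents in our upper and lower bounds tend to $1/3$ as $d$ grows. The proofs reduce hubs to the local minima created by unindexed queries. In $\mathbb R^3$ we construct graphs of out-degree $O(n^\varepsilon)$ on which every query without ties has $O(n^\varepsilon)$ local minima. In $\mathbb R^4$, graphs of polylogarithmic average degree can be forced to have $n^{1/2-o(1)}$. The three-dimensional construction also gives exact nearest neighbor search in $\mathbb R^3$ with $O(n^{1+\varepsilon})$ preprocessing and $O(n^\varepsilon)$ query time, on a real RAM with the usual quadtree operations. Hence Euclidean minimum spanning trees in $\mathbb R^3$ take $O(n^{1+\varepsilon})$ time in that model, improving the classical exponent $4/3$.

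**Index Terms.** Nearest neighbors, monotonic search networks, hubs, unindexed queries.

## 1 Introduction

A graph index answers a nearest neighbor query by walking along edges toward it. On a Monotonic Search Network (MSNET) [2], [3], a greedy walk toward any indexed point reaches that point from every start.

Fu, Wang and Cai [1] obtain MSNETs by keeping the out-edges of each node at least a fixed angle apart. Their Satellite System Graph (SSG) has out-degree bounded independently of the size of the dataset. They also stress that unindexed queries behave differently from indexed ones. Their work raises three questions about all monotonic graphs.

i. **Can the degree be bounded in both directions?** Many nodes may select the same neighbor, which becomes a *hub*. The practical index of [1] adds a reverse edge only if it survives pruning. A competing index that adds every reverse edge reaches degree 97,189 in their experiments. Is this a defect of particular constructions, or does monotonicity require hubs?

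ii. **How compatible with unindexed queries can a sparse graph be?** The guarantee in [1] concerns random data and excludes the last steps of the search. Those steps are where a walk can stop at a wrong local minimum. We ask how many local minima are unavoidable.

iii. **How much must change when a point is inserted?** Incremental indexing is left to future work in [1].

We show that the second question governs the other two. The dimension is fixed throughout, and the statements about graphs exclude distance ties. Our contributions are as follows.

**1)** We prove that avoiding hubs on all subsets of a dataset is equivalent, up to constants, to serving unindexed queries with few edges. This gives the following worst-case bounds.

| Dimension | Smallest maximum degree of an undirected MSNET |
|---|---|
| $2$ | $\Theta(1)$ |
| $3$ | $\Omega(\log n/\log\log n)$, and $O(n^\varepsilon)$ for every $\varepsilon>0$ |
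| $4$ | $\Theta(n^{1/5})$ |
| large $d$ | $\Omega(n^{1/3-O(1/\sqrt d)})$ and $O(n^{1/3})$ |

**2)** In $\mathbb R^3$ we construct graphs with out-degree $O(n^\varepsilon)$ and $O(n^\varepsilon)$ local minima per query. The same construction is an exact nearest neighbor index of size $O(n^{1+\varepsilon})$ with query time $O(n^\varepsilon)$. The best earlier query time known to us at this size is about $\sqrt n$.

**3)** For $d\ge4$ we construct datasets on which every sparse graph has polynomially many local minima for some query. Inserting that query requires as many new edges. For polylogarithmic degree the exponent is $1/2$ in $\mathbb R^4$ and $1-\Theta(1/d)$ in general.

## 2 Background

### 2.1 Notations

Let $P\subset\mathbb R^d$ have $n$ points. A query is *tie-free* if its distances to the points of $P$ are distinct. A set is *generic* if none of its points is equidistant from two others.

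A *ball* is a set $\{f<0\}$ with $f(x)=a|x|^2+\langle b,x\rangle+c$, so halfspaces and exteriors of spheres are included. Graphs are directed unless stated otherwise. Implied constants may depend on $d$ and $\varepsilon$. Running times refer to the real RAM with the floor and logarithm operations customary for compressed quadtrees [21].

### 2.2 From Indexed to Unindexed Queries

**Definition 1 (Local minimum).** A node $p$ is a local minimum for $q\in\mathbb R^d$ if no out-neighbor of $p$ is strictly closer to $q$.

**Definition 2 (MSNET).** A graph on $P$ is an MSNET if every $q\in P$ is the only local minimum for itself.

**Definition 3 (Hub number).** $H_d(n)$ is the least $\Delta$ such that every generic set of at most $n$ points in $\mathbb R^d$ has an undirected MSNET of maximum degree at most $\Delta$.

Genericity excludes a trivial obstruction: points on a circle must all be joined to its center.

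### 2.3 Non-Graph Based Methods

In $\mathbb R^3$, exact search takes logarithmic time with roughly quadratic space [5], or about $\sqrt n$ time with near-linear space [6], [7]. The corresponding bound for bichromatic closest pairs and minimum spanning trees is about $n^{4/3}$ [8]. We use two tools from this literature.

**Fact 1 (Nets [9], [10]).** For $s\ge2$, every finite $Y\subset\mathbb R^d$ has a subset of size $O(s\log s)$ that meets each ball containing more than $|Y|/s$ points of $Y$. For constant $s$ it can be found deterministically in linear time.

**Fact 2 (Shallow partitions [6], after lifting to $\mathbb R^{d+1}$).** Let $d\ge3$, $h=\lceil d/2\rceil$ and $2\le k<|Y|$. Then $Y$ has a partition into classes of size between $k$ and $2k$ such that each ball containing at most $k$ points meets $O((|Y|/k)^{1-1/h})$ classes.

### 2.4 Graph-Based Methods

Monotonic graphs of bounded out-degree appear in [4], [3] and [1]. We need only the following property of the SSG rule.

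**Fact 3 (Angle pruning).** There is a constant $\kappa=\kappa(d)$ such that, for every finite $T$ and $p\notin T$, some subset of $T$ of size at most $\kappa$ contains, for each $q\in T$, a point closer to $q$ than $p$ is.

To see this, scan $T$ by distance from $p$. Discard a point if its direction is less than $60^\circ$ from that of a kept point. That kept point is closer to it than $p$ is, and the kept directions are $60^\circ$-separated.

Recent work studies average degree in high dimension [11], worst-case approximate search [12], out-degree two under a different search rule [13], and degree thresholds for random spherical data [14].

### 2.5 Closely Related Works

**i. Spanners.** Euclidean spanners of bounded degree exist in every fixed dimension [15]. Our results show that the analogue for monotone paths holds exactly when $d\le2$.

**ii. Incidence constructions.** Erickson [16] squares linear forms to turn incidences into extremal queries. We apply this idea to grids in the style of Elekes [17]. Our lower bound in $\mathbb R^3$ combines digit-reversal point sets, as used by Chazelle [18], with the relation between spheres and axis-parallel ellipses [19].

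**iii. Sampling and rounding.** Covering a query ball by a few balls that avoid a sample is Clarkson's idea [5]. Our rounding argument is that of Beck and Fiala [20].

**iv. Differences regarding this work.** To our knowledge, the new ingredients are the reduction from hubs to unindexed queries (Theorem 1) and the covering lemma for balls in $\mathbb R^3$ (Lemma 1).

## 3 Methodology

### 3.1 Motivation

Suppose that a small set $Q\subset P$ may receive only a few edges. Most other nodes must then approach $Q$ without linking to it. For those nodes, the points of $Q$ act as unindexed queries.

**Definition 4 (Compatibility).** Let $\Delta\ge1$ be an integer. A set $P$ is $\Delta$-compatible if, for all disjoint $Y,Q\subset P$, there is a graph on $Y$ of out-degree at most $\Delta$ in which at most $|Y|/4+\Delta|Q|$ nodes are local minima for some $q\in Q$.

### 3.2 Hubs and Local Minima

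**Theorem 1.** If every subset of $P$ has an undirected MSNET of maximum degree at most $\Delta$, then $P$ is $\Delta$-compatible. Conversely, if $P$ is $\Delta$-compatible, then every subset of $P$ has an undirected MSNET of maximum degree $O(\Delta)$.

**Theorem 2.** Let $\varepsilon>0$, and let $P\subset\mathbb R^3$ have $n$ points.

(a) There is a graph on $P$ of out-degree $O(n^\varepsilon)$ in which every tie-free query has $O(n^\varepsilon)$ local minima.

(b) In $O(n^{1+\varepsilon})$ time and space, one can deterministically build a data structure that returns an exact nearest neighbor of any query in $O(n^\varepsilon)$ time.

**Theorem 3.** Let $d\ge4$, $h=\lceil d/2\rceil$ and $k=\lfloor(d+2)/3\rfloor$.

(a) For all integers $r\ge2$ and $\ell\ge1$, every $n$-point set in $\mathbb R^d$ has a graph of out-degree at most $O(\ell r\log r)+n/r^\ell$ in which every tie-free query has at most $(Cr^{1-1/h})^\ell$ local minima. Here $C=C(d)$. In particular, out-degree $O(\log n)$ suffices for $O(n^{1-1/h+\varepsilon})$ local minima.

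(b) For all integers $\Delta\ge1$ and $n\ge(2k\Delta)^{k(k-1)/2}$, there are disjoint finite $P,Q\subset\mathbb R^d$, with $P\cup Q$ generic and $2^{-k}n\le|P|\le n$, that have the following property. Every graph on $P$ with at most $\Delta|P|$ edges has
$$\Omega\big(n^{1-1/k}\,\Delta^{-(k-1)/2}\big)$$
local minima on average over $q\in Q$.

**Theorem 4.** We have $H_2(n)=O(1)$. We have $H_3(n)=\Omega(\log n/\log\log n)$ and $H_3(n)=O(n^\varepsilon)$ for every $\varepsilon>0$. For $d\ge4$, let $h=\lceil d/2\rceil$ and let $D$ be the largest integer with $D(D+3)/2\le d+1$. Then
$$H_d(n)=\Omega\big(n^{(D-1)/(3D-1)}\big)\qquad\text{and}\qquad H_d(n)=O\big(n^{(h-1)/(3h-1)}\big).$$
In particular, $H_4(n)=\Theta(n^{1/5})$. The lower bounds hold even for the maximum in-degree of directed MSNETs.

Theorem 2 is derived in Sec. 4. All remaining proofs are in the Appendix.

Theorems 2 and 3 answer the question about insertion. When $q$ is inserted, each local minimum for $q$ needs a new out-edge. Conversely, joining these nodes to $q$ and giving $q$ the edges of Fact 3 turns an MSNET on $P$ into one on $P\cup\{q\}$. The graphs above become MSNETs once the edges of Fact 3 are added.

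Thus, in $\mathbb R^3$, some MSNET of out-degree $O(n^\varepsilon)$ accepts any one tie-free point with $O(n^\varepsilon)$ new edges. On the sets of Theorem 3(b) in $\mathbb R^4$, every MSNET of average out-degree at most $\Delta$ needs $\Omega(\sqrt{n/\Delta})$ new edges for some insertion.

**Corollary 1.** For every $\varepsilon>0$, bichromatic closest pairs and Euclidean minimum spanning trees of $n$ points in $\mathbb R^3$ can be computed in $O(n^{1+\varepsilon})$ time.

*Proof.* Index one color by Theorem 2(b) and query with the other. Minimum spanning trees reduce to bichromatic closest pairs with a polylogarithmic overhead [8]. ∎

## 4 An Index for Three Dimensions

### 4.1 From Balls to Libraries

Let $Y$ be a finite set and $\mathcal B$ a family of balls. A *library* is a collection of subsets of $Y$, each contained in some ball of $\mathcal B$. Its *ply* is the largest number of its sets that share a point. If every ball holds few points, then every library set is small.

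**Lemma 1.** For every $\delta\in(0,1)$ there is $K=K(\delta)$ with the following property. Let $R,m\ge2$, let $Y\subset\mathbb R^3$ have $N\ge16R$ points, and let $\mathcal B$ consist of at most $m$ balls. Then there are

- a partition of $Y$ into at most $16R+1$ parts of size at most $N/R$, computable in $O(N\log N)$ time, and
- a library of ply $O(m^\delta)$,

such that, for each $B\in\mathcal B$, the set $B\cap Y$ is covered by $K$ parts and $O(\log m)$ library sets. The implied constants depend only on $\delta$ and $R$.

The essential point is that $K$ does not depend on $R$. Fact 2 would give about $\sqrt R$ parts.

The index is a tree. Its constants $\delta,R,s$ are fixed in Sec. 4.2.

> **Algorithm 1: Build($Y$)**
> 1. If $|Y|<16R$, store $Z=Y$ and stop.
> 2. Store a net $Z$ from Fact 1 with parameter $s$.
> 3. Compute generators $f_1,\dots,f_m$ of the cone of functions $a|x|^2+\langle b,x\rangle+c$ that are nonnegative on $Z$.
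> 4. Apply Lemma 1 to the balls $\{f_i<0\}$, and store the cover of each.
> 5. Build a child for every nonempty part and library set.

> **Algorithm 2: Search($Y,q$)**
> 1. Find a point $z\in Z$ nearest to $q$. At a leaf, return $z$.
> 2. Write $|x-q|^2-|z-q|^2$ as a nonnegative combination of at most five generators.
> 3. Search the children in the covers of these generators.
> 4. Return the closest point among $z$ and their answers.

### 4.2 Analysis

**Parameters.** Assume $\varepsilon<1$ and write $N=|Y|$. The cone in Algorithm 1 lies in a five-dimensional space and is defined by $|Z|$ inequalities. It has $O(|Z|^4)$ generators, which is at most $s^5$ for large $s$. Each ball $\{f_i<0\}$ misses $Z$, so each library set has at most $N/s$ points.

Set $\delta=\varepsilon/10$ and $K=K(\delta)\ge1$. Choose $R$ with $5KR^{-\varepsilon}\le1/4$. The ply is $O(s^{\varepsilon/2})$, and five covers use $O(\log s)$ library sets. Choose $s$ so large that both quantities are at most $s^\varepsilon/4$.

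Give a node with point set $Y$ the weight $|Y|^\varepsilon$. The children containing any given point have total weight at most $N^\varepsilon/2$. So do the children searched by any given query. Every node has weight at least one. Summing over levels gives
$$\text{each point lies in at most }2n^\varepsilon\text{ nodes, and each query visits at most }2n^\varepsilon\text{ nodes.}\tag{1}$$

**Search.** The function in step 2 of Algorithm 2 is nonnegative on $Z$, so the combination exists by Carathéodory's theorem. At a point strictly closer to $q$ than $z$, one of the chosen generators is negative. That point therefore lies in a searched child. Correctness follows by induction, and each visited node takes constant time.

**Indexing.** Call two points equivalent if they lie in the same part and in the same balls $\{f_i<0\}$. There are $O(1)$ classes. Choose a representative of each, and replace every library set by the union of the classes whose representatives it contains. This preserves all properties in Lemma 1.

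A suitable library can therefore be found by exhaustive search over classes in constant time. A node takes $O(N\log N)$ time in total. By (1), after decreasing $\varepsilon$, we obtain Theorem 2(b).

**Local minima.** At every tree node, join each point of $Y$ to all other points of $Z$. By (1), the out-degree is $O(n^\varepsilon)$.

Let $q$ be tie-free, and let $p$ be a local minimum lying in a visited node. Either $p=z$, or $p$ is strictly closer than $z$ and lies in a searched child. Hence every local minimum is the point $z$ of some visited node. This proves Theorem 2(a). ∎

## 5 Discussion and Limitations

1) The exact growth of $H_3(n)$ remains open, as do the exact exponents for $d\ge5$.

2) The constants in Theorem 2 grow very rapidly as $\varepsilon$ decreases, and we make no practical claim. Algorithm 2 is a tree search. We do not bound the running time of the candidate-pool search of [1] on our graphs.

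3) The upper bounds on insertion concern a single insertion. We do not treat sequences of updates.

4) The lower bounds use exact monotonicity on specially built datasets. They do not apply to approximate search or to typical data.

## 6 Conclusion

Hubs in monotonic networks are governed by the local minima of unindexed queries. On generic sets, hubs can be avoided in the plane, are unavoidable but subpolynomial in $\mathbb R^3$, and can be forced to polynomial size from $\mathbb R^4$ on. The covering lemma behind the three-dimensional bound also gives exact nearest neighbor search in $\mathbb R^3$ with $O(n^{1+\varepsilon})$ space and $O(n^\varepsilon)$ query time.

## Appendix: Theoretical Analysis

### A.1 Proof for Theorem 1

For the first statement, restrict an undirected MSNET on $Y\cup Q$ to $Y$. Only a node that was adjacent to $Q$ can be a local minimum for a point of $Q$. There are at most $\Delta|Q|$ such nodes.

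Compatibility passes to subsets, so it suffices to prove the converse for $P$ itself. Put $k=\Delta+\kappa$. A *list* for $p$ is a set of at most $k$ points of $P$ that contains, for each $q\in P\setminus\{p\}$, a point closer to $q$ than $p$ is. One list per node defines an MSNET.

**Step 1: cheap lists.** We claim that, for all positive weights $w$ on $P$, there are lists $A_p$ with
$$\sum_p w(A_p)\le\Lambda\,w(P),\qquad\Lambda=12(\kappa+1)\Delta.\tag{2}$$

Scale so that $\min w=1$. For $i\ge0$ let
$$P_i=\{p:2^{i-1}<w(p)\le2^i\},\qquad Q_i=\{q:w(q)>\Delta2^i\}.$$
Start with $Y_0=P_0$. In round $i$, all points of $Y_i$ have weight at most $2^i$, so $Y_i$ and $Q_i$ are disjoint. Take the graph of Definition 4 for this pair. Let $Y_{i+1}$ consist of $P_{i+1}$ and the nodes that are local minima for some point of $Q_i$.

Every other node $p\in Y_i$ now receives its list. The list consists of its out-neighbors, which serve $Q_i$, and the set from Fact 3 for $T=P\setminus(Q_i\cup\{p\})$. Its weight is at most $(\kappa+1)\Delta2^i$.

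By construction,
$$|Y_{i+1}|\le|P_{i+1}|+|Y_i|/4+\Delta|Q_i|.$$
Thus $Y_i$ is eventually empty, and every node receives a list. Let $\Sigma=\sum_i2^i|Y_i|$. Both $\sum_i2^i|P_i|$ and $\sum_i\Delta2^i|Q_i|$ are at most $2w(P)$. Therefore
$$\Sigma\le2w(P)+\Sigma/2+4w(P).$$
This gives $\Sigma\le12w(P)$, and (2) follows.

**Step 2: a fractional solution.** There are finitely many choices of lists, so (2) extends to nonnegative weights. By the minimax theorem, there are numbers $x_{p,A}\ge0$, indexed by nodes and their lists, such that $\sum_Ax_{p,A}=1$ for each $p$ and each node $v$ has *load*
$$\sum_p\sum_{A\ni v}x_{p,A}\le\Lambda.$$

**Step 3: rounding.** Suppose that $F>0$ variables lie strictly between 0 and 1, and freeze the others. We preserve two kinds of quantities.

- The sum $\sum_Ax_{p,A}$ for each $p$ with a fractional variable. Such a node has at least two, so there are at most $F/2$ of these sums.
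- The load of each node that occurs in more than $2k$ fractional lists. Lists have size at most $k$, so there are fewer than $F/2$ of these loads.

Some nonzero direction preserves them all. Move along it until a variable reaches 0 or 1, and repeat. Once a load is no longer preserved, it can increase by at most $2k$ in total.

We end with one list per node and in-degrees at most $\Lambda+2k$. Adding reverse edges gives an undirected MSNET of maximum degree at most $\Lambda+3k=O(\Delta)$. ∎

### A.2 Proof for Lemma 1

We first treat points arranged in widely separated shells, and then find such shells among the parts of a quadtree partition. A set is *$j$-covered* if it lies in the union of at most $j$ library sets.

Subsets $S_1,\dots,S_t$ of $Y$ are *shells* if, in some Cartesian coordinate system,

- every point $x$ in them satisfies $x_1\ge|x|/\sqrt3>0$, and
- $|y|\ge4|x|$ whenever $x\in S_i$, $y\in S_j$ and $i<j$.

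A function is *axial* if it lies in the span of $1$, $x_1$ and $|x|^2$.

**Lemma 2.** An axial function takes both a negative and a nonnegative value on at most three shells.

*Proof.* Put $\pi(x)=(x_1,|x|^2)$. Let $x\in S_i$ and $y\in S_j$ with $i<j$. Then
$$0.32|y|\le y_1-x_1\le|y|,\qquad\tfrac{15}{16}|y|^2\le|y|^2-|x|^2\le|y|^2.$$
So the segment from $\pi(x)$ to $\pi(y)$ runs to the right, with slope between $\frac{15}{16}|y|$ and $3.2|y|$. Since $4\cdot\frac{15}{16}>3.2$, points from four shells map, in order, to a strictly convex chain. The segment joining the first and third images crosses the segment joining the second and fourth.

An axial function is affine in $\pi(x)$. It therefore cannot be negative at the first and third points and nonnegative at the other two. Four shells with both signs would supply such points. ∎

**Ordering the balls.** Write $B=\{f_B<0\}$, and let $v_B\in\mathbb R^2$ be the vector of coefficients of $x_2$ and $x_3$ in $f_B$. Only the sets $B\cap Y$ matter. Adding a small positive constant to $f_B$ preserves this set and makes $f_B$ nonzero on $Y$. After a further perturbation, the vectors $v_B$ are pairwise nonparallel and avoid the axes.

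We treat the four open quadrants separately and take the union of their libraries. So assume that all $v_B$ lie in one quadrant, and order the balls by the angle of $v_B$.

For $A<B<C$ there are unique $\lambda,\mu>0$ with $v_B=\lambda v_A+\mu v_C$. The function
$$G_{ABC}=\lambda f_A+\mu f_C-f_B$$
is axial. Directly from the definition,
$$p\in B\text{ and }G_{ABC}(p)<0\quad\Longrightarrow\quad p\in A\cup C.\tag{3}$$
For $A<B<B'<C$ we also have
$$p\in A\cap C,\quad G_{ABB'}(p)\ge0,\quad G_{BB'C}(p)\ge0\quad\Longrightarrow\quad p\in B.\tag{4}$$

To prove (4), write $v_B=\lambda v_A+\mu v_{B'}$ and $v_{B'}=\mu'v_B+\lambda'v_C$. Then $(1-\mu\mu')v_B=\lambda v_A+\mu\lambda'v_C$. All these vectors lie in one open quadrant, so $\mu\mu'<1$. The hypotheses give $\mu f_{B'}(p)>f_B(p)$ and $\mu'f_B(p)>f_{B'}(p)$. Hence $\mu\mu'f_B(p)>f_B(p)$, which forces $f_B(p)<0$.

Let $\operatorname{Ent}$ denote binary entropy.

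**Lemma 3.** Let $0<\theta\le1/2$. Let $\mathcal G$ consist of at most $m$ balls, and suppose that for all $A<B<C$ in $\mathcal G$, the function $G_{ABC}$ takes a negative value on at most $\theta t$ shells. Then there is a library of ply $O(m^{\operatorname{Ent}(\theta)}\log m)$ such that every $B\in\mathcal G$ has an index $i(B)$ for which $B\cap S_{i(B)}$ is $O(\log m)$-covered.

*Proof.* Build a binary tree on the ordered family. Each node stores two consecutive middle balls as its *pivots*, and passes the earlier and later balls to its two subtrees. A node with at most two balls stores them all as pivots. Every path from the root has at most $L=\lfloor\log_2m\rfloor+1$ nodes.

Let $w$ have pivots $B<B'$. Put $G_{A,w}=G_{ABB'}$ for a ball $A$ in its left subtree, and $G_{C,w}=G_{BB'C}$ for a ball $C$ in its right subtree. By averaging, every ball $A$ has an index $i(A)$ such that $G_{A,w}$ takes a negative value on $S_{i(A)}$ for at most $\theta L$ ancestors $w$.

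A point $p\in S_i$ *reaches* a node $w$ if

- $p$ lies in no pivot of a proper ancestor of $w$, and
- $p$ lies in a ball $A$ with $i(A)=i$ that is stored in the subtree rooted at $w$.

For each node and each of its pivots, put into the library the set of points that reach the node and lie in that pivot.

Let $p\in A\cap S_{i(A)}$. On the path from the root to $A$, the point $p$ reaches the first node that has a pivot containing it. Hence $A\cap S_{i(A)}$ is $2L$-covered.

To bound the ply, fix $p\in S_i$. The nodes that it reaches form a rooted subtree. Suppose that it reaches both children of $w$. Then $p$ lies in neither pivot of $w$. By (4), on at least one side of $w$, every ball $A$ containing $p$ has $G_{A,w}(p)<0$. Mark the edge to one such side.

Each leaf of the reached subtree has, at or below it, a ball $A\ni p$ with $i(A)=i$. The path to that leaf therefore has at most $\theta L$ marked edges. The depths of these edges determine the leaf, because exactly one edge is marked at each branching node. So the number of leaves is at most
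$$\sum_{j\le\theta L}\binom Lj\le2^{\operatorname{Ent}(\theta)L}.$$
Thus $p$ lies in at most $2L\cdot2^{\operatorname{Ent}(\theta)L}$ library sets. ∎

We next remove the hypothesis on triples.

**Lemma 4.** For every $\delta\in(0,1)$ there is $J=J(\delta)$ with the following property. For any $t$ shells and any family $\mathcal B$ of at most $m$ balls, there is a library of ply $O(m^\delta)$ such that, for each $B\in\mathcal B$, the set $B\cap S_i$ is $O(\log m)$-covered for all but at most $J$ indices $i$. The implied constants depend only on $\delta$ and $t$.

*Proof.* Put $g=m^{\delta/3}$. By induction on $j$, we prove the statement for families of size at most $\min(g^j,m)$, with a constant $J_j$ depending only on $j$ and $\delta$. Taking $j=\lceil3/\delta\rceil$ then gives the lemma. For $j=0$ there is at most one ball. Its intersection with $Y$ forms the library, and $J_0=0$.

For the inductive step, put $u=2J_j+1$. Choose $t_0$ such that $\theta=(u+2)/t_0$ satisfies $\theta\le1/2$ and $\operatorname{Ent}(\theta)\le\delta/3$.

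It suffices to treat exactly $t_0$ shells and to cover each ball on one of them. Indeed, take the union of these libraries over all choices of $t_0$ among the $t$ shells. No ball can then have $t_0$ uncovered shells, so we may set $J_{j+1}=t_0-1$.

Say that a pair $A,C$ *dominates* $B$ if $A<B<C$ and $G_{ABC}$ is negative throughout at least $u$ shells. Put $\ell=\lceil\log_2(4m)\rceil$ and $\rho=1/(4\ell g)$. A *sample* contains each ball independently with probability $\rho$. Call $B$ *popular* if a sample contains a pair dominating $B$ with probability at least $1/2$.

*Popular balls.* Let $\mathcal S$ be the union of $\ell$ independent samples. The probability that some popular ball has no dominating pair in $\mathcal S$ is at most $m2^{-\ell}\le1/4$. By Markov's inequality, the probability that $|\mathcal S|>|\mathcal B|/g$ is at most $1/4$. Fix $\mathcal S$ avoiding both events, and apply the inductive hypothesis to it.

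A popular ball $B$ is dominated by some $A,C\in\mathcal S$. Of the $u=2J_j+1$ shells on which $G_{ABC}<0$, at least one is covered for both $A$ and $C$. By (3), it is covered for $B$, with twice as many sets.

*Other balls.* Define the *group* of a sample to be those of its members that no pair in the sample dominates. An unpopular ball belongs to the group with probability at least $\rho/2$. With $\lceil2\ell/\rho\rceil$ independent samples, the probability that some unpopular ball belongs to no group is at most $me^{-\ell}<1$. Hence $O(g\log^2m)$ groups contain all unpopular balls.

For $A<B<C$ in one group, $G_{ABC}$ is negative throughout at most $u-1$ shells. By Lemma 2, it takes a negative value on at most $u+2=\theta t_0$ shells. Lemma 3 therefore applies to each group. The resulting libraries have total ply
$$O\big(g\log^2m\cdot m^{\delta/3}\log m\big)=O(m^\delta).$$
Together with the library for $\mathcal S$, they complete the induction. ∎

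**The partition.** Translate $Y$ into a half-open dyadic cube, the root. Put $k=\lfloor N/(8R)\rfloor\ge2$. Process the dyadic cubes from small to large. Whenever a cube holds at least $k$ unassigned points, make them a part and associate the cube with it. Any leftover points form a part associated with the root.

Each part has at most $8k\le N/R$ points, and there are at most $N/k+1\le16R+1$ parts. A bottom-up pass over a compressed quadtree computes them in $O(N\log N)$ time [21]. They have the following property.

(∗) *For every dyadic cube $C$, at most one part meets $C$ and has its associated cube not contained in $C$.*

Indeed, such a cube strictly contains $C$, and the first of these parts takes all points of $C$ that are still unassigned.

**Finding shells.** Call parts $Y_1,\dots,Y_t$ *nested* if there is a point $o$, belonging to none of them, such that $|y-o|\ge4|x-o|$ whenever $x\in Y_i$, $y\in Y_j$ and $i<j$.

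Let $c_0$ be the number of dyadic cubes with half the side of a dyadic cube $C$ that come within distance $4\operatorname{diam}C$ of it. This is an absolute constant. We claim that any $(c_0+1)^t$ parts include $t$ nested ones.

Given $(c_0+1)M$ parts, take a smallest dyadic cube $C$ containing the associated cubes of at least $M$ of them. By minimality and (∗), a cube of half its side meets at most $M$ of the given parts. Some part therefore has distance at least $4\operatorname{diam}C$ from $C$.

Select that part, and repeat with $M$ of the parts whose cubes lie in $C$. Each successive cube lies inside the previous one. After $t$ steps, choose $o$ in the last cube. The selected parts, in reverse order, are nested.

**Completing the proof.** Put $t=6J(\delta)+1$ and $K=(c_0+1)^t$. For each nested $t$-tuple of parts, fix its point $o$. Divide its points into six classes according to the index and sign of the coordinate of $x-o$ with largest absolute value. Within each class, the tuple gives $t$ shells. Apply Lemma 4 to each class of each tuple, and take the union of all the libraries. The number of tuples depends only on $R$ and $\delta$, so the ply is $O(m^\delta)$.

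Fix a ball $B$. In each nested tuple, at most $6J<t$ parts have an uncovered shell. So each nested tuple has a part whose intersection with $B$ is $O(\log m)$-covered. By the claim, fewer than $K$ parts lack this property. These parts, together with $O(\log m)$ library sets for each other part, cover $B\cap Y$. ∎

### A.3 Proof for Theorem 3

**Part (a).** Recurse to depth $\ell$. On a set at depth $\ell$, or with fewer than $4r$ points, use the complete graph. On any other set $Y$, join every point to a net with parameter $4r$. Then apply Fact 2 with parameter $\lfloor|Y|/(2r)\rfloor$, and recurse on the classes. Each class has at most $|Y|/r$ points, which gives the degree bound.

Fix a tie-free query $q$, and let $p$ be its farthest local minimum in $Y$. The open ball about $q$ with $p$ on its boundary misses the net, so it contains at most $|Y|/(4r)$ points. It also contains all other local minima in $Y$. Hence the local minima occupy at most $Cr^{1-1/h}$ classes. Each leaf contains at most one, and the bound follows by induction.

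For the last assertion, take $r$ constant with $r^\varepsilon\ge C$, and $\ell=\lceil\log_rn\rceil$.

**Part (b).** A *design* is a set $Y$ of $N$ labels with $W$ partitions into nonempty blocks, such that two distinct labels share a block in at most $\tau$ partitions. Let $m$ be the total number of blocks.

A *realization* places the labels in $\mathbb R^d$ and assigns a query $q_B$ to each block $B$, so that all members of $B$ are strictly closer to $q_B$ than all other labels. These conditions are open. We may therefore perturb the labels and queries into a generic set of $N+m$ distinct points. Let $Q$ be the set of queries.

**Lemma 5.** In a realized design:

(i) If $W\ge2\tau\Delta$, every graph on $Y$ with at most $\Delta N$ edges has at least $NW/(2m)$ local minima on average over $Q$.

(ii) Every MSNET on $Y\cup Q$ has maximum in-degree at least $\min\{N/(2m),\,W/(2\tau)\}$.

*Proof.* For (i), a node $p\in B$ with no out-neighbor in $B$ is a local minimum for $q_B$. There are $NW$ pairs $(p,B)$ with $p\in B$, and one edge serves at most $\tau$ of them. At least $NW/2$ remain unserved.

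For (ii), suppose that all in-degrees are less than $N/(2m)$. Then at least $N/2$ nodes of $Y$ have no edge into $Q$. Each needs an out-neighbor in each of its $W$ blocks, and hence at least $W/\tau$ edges into $Y$. The average in-degree in $Y$ is then at least $W/(2\tau)$. ∎

**Lemma 6.** Suppose that there are maps $z:Y\to\mathbb R$ and $\psi:Y\to\mathbb R^{d-1}$ such that each block $B$ has a function
$$F_B(a)=z(a)^2+\alpha_Bz(a)+\langle\beta_B,\psi(a)\rangle+\gamma_B$$
whose values on $B$ are all smaller than its values outside $B$. Then the design is realizable in $\mathbb R^d$.

*Proof.* Place $a$ at $(z(a),\eta\psi(a))$ and put $q_B=-\frac12(\alpha_B,\beta_B/\eta)$. Their squared distance is $F_B(a)+\eta^2|\psi(a)|^2$, plus a term independent of $a$. Take $\eta>0$ small. ∎

Now put $W=2k\Delta$. The labels are the polynomials $a(t)=\sum_{i<k}a_it^i$ with integer coefficients $0\le a_i<MW^{k-1-i}$. There are $N=M^kW^{k(k-1)/2}$ of them. Take the largest integer $M$ with $N\le n$, so that $N\ge2^{-k}n$.

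For each $t\in\{0,\dots,W-1\}$, partition the labels by the value $a(t)$. Distinct polynomials agree at most $k-1$ times, so $\tau=k-1$. All values are less than $kMW^{k-1}$, so $m\le kMW^k$.

For the block $\{a:a(t)=y\}$ use $F(a)=(a(t)-y)^2$. Take $z=a_0$, and let $\psi$ list $a_1,\dots,a_{k-1}$ and the $2k-2$ nonconstant coefficients of the polynomial $a^2$. Lemma 6 realizes the design in dimension $3k-2\le d$. By Lemma 5(i), the average number of local minima is at least
$$\frac{N}{2kMW^{k-1}}=\frac{N^{1-1/k}}{2k\,W^{(k-1)/2}}.\qquad∎$$

### A.4 Proof for Theorem 4

**The plane.** Let $Y,Q$ be disjoint subsets of a generic set. Join two points of $Y$ in both directions if their Voronoi cells share an edge. This graph is planar, so at most $|Y|/4$ nodes have degree above 24. Delete the out-edges of those nodes.

Any other node is a local minimum for $q$ only if its Voronoi cell contains $q$. Each $q\in Q$ lies in one cell. The set is therefore 24-compatible, and Theorem 1 gives $H_2(n)=O(1)$.

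**Upper bounds for $d\ge3$.** Suppose that every subset $Y$ of a generic set has a graph of out-degree at most $\Delta$ with at most $T$ local minima per tie-free query. Let $Q$ be a disjoint subset. For each $q\in Q$, let every local minimum other than the nearest neighbor of $q$ in $Y$ request an edge to that nearest neighbor. Grant the requests of each node that makes at most $\sqrt T$ of them.

At most $\sqrt T|Q|$ nodes are refused, and at most $|Q|$ nodes are nearest neighbors. No other node remains a local minimum for a point of $Q$. By Theorem 1, there is an undirected MSNET of maximum degree
$$O(\Delta+\sqrt T).\tag{5}$$

For $d=3$, Theorem 2(a) and (5) give $O(n^\varepsilon)$.

For $d\ge4$, put $\gamma=(h-1)/(3h-1)\ge1/5$. Apply Theorem 3(a) with $\ell=5$ and $r=\lceil n^{(1-\gamma)/5}\rceil$. Then $\Delta=O(n^\gamma)$ and
$$T=O\big(n^{(1-\gamma)(1-1/h)}\big)=O(n^{2\gamma}).$$
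So (5) gives $O(n^\gamma)$.

**Lower bound for $d=3$.** Let $b=L^2$, and take the labels $a\in\{0,\dots,b-1\}^L$. The $j$th partition groups labels that agree outside coordinate $j$. Thus $W=L$, $\tau=1$ and $N/m=b/L=L$. Put $M=3b$ and
$$z(a)=\sum_ia_iM^i,\qquad e(a)=\sum_ia_iM^{-i}.$$
For a block of the $j$th partition, choose a member $a^*$ and set
$$F(a)=(z(a)-z(a^*))^2+M^{4j}(e(a)-e(a^*))^2.$$

On the block, $F\le2b^2M^{2j}$. If $a$ differs from $a^*$ in a coordinate above $j$, then $|z(a)-z(a^*)|\ge M^{j+1}/2$. If it differs in a coordinate below $j$, then $|e(a)-e(a^*)|\ge M^{1-j}/2$. In either case
$$F(a)\ge M^{2j+2}/4>2b^2M^{2j}.$$

Lemma 6, with $\psi=(e,e^2)$, realizes the design in $\mathbb R^3$. By Lemma 5(ii), a generic set of at most $2L^{2L}$ points forces in-degree $L/2$. This gives $\Omega(\log n/\log\log n)$.

**Lower bound for $d\ge4$.** Let $W$ be prime and $M=\lceil W^{2/(D-1)}\rceil$. The labels are the integer vectors with $0\le a_0<MW$ and $0\le a_i<M$ for $1\le i<D$. Thus $N=M^DW$. For $t\in\{0,\dots,W-1\}$, partition them by the value of
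$$\varphi_t(a)=a_0+\sum_{i=1}^{D-1}a_i\,(t^i\bmod W).$$

Any $D$ of these linear forms are independent, because their determinant is a nonzero Vandermonde determinant modulo $W$. Hence $\tau=D-1$. All values are less than $DMW$, so $m\le DMW^2$ and $N/m\ge W/D$.

For the block $\{\varphi_t=y\}$ use $F=(\varphi_t-y)^2$. Take $z=a_0$, and let $\psi$ list all monomials of degree one or two other than $a_0$ and $a_0^2$. Lemma 6 realizes the design in dimension $D(D+3)/2-1\le d$.

By Lemma 5(ii), a generic set of $N+m=O(W^{(3D-1)/(D-1)})$ points forces in-degree $\Omega(W)$. Bertrand's postulate gives the stated bound for all large $n$. For $d=4$ we have $D=h=2$, and both exponents equal $1/5$. ∎
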